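\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fr}{\mathrm{F}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\TLP}{\textsf{TLP}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}

\title{Square-root bounds on the round complexity of\\ sampling from the mode with a self-concordant metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

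\begin{document}
\maketitle

\begin{abstract}
We study how many adaptive rounds of local queries are needed to sample from a density proportional to $e^{-f}$ on a convex subset of $\R^d$. The minimiser of $f$ is given, and $\mu G\preceq\nabla^2f\preceq\lambda G$ for a self-concordant metric $G$. For $\mu\ge1$, we show that every algorithm making $q$ queries per round needs $\Omega(\sqrt{d/(\mu\log(dq))})$ rounds, even if a query returns all derivatives of $f$ and $G$. When $\lambda/\mu$ is bounded and $\mu$ is at least polylogarithmic, we match this up to logarithmic factors with a sampler that makes quasi-polynomially many gradient and metric queries per round. It needs no warm start, gradient bound or Hessian structure on $G$. When $\lambda=3\mu$, the lower bound persists under the stronger notions of self-concordance used to analyse Metropolis-adjusted methods. In contrast, when $\lambda=\mu$ is a large multiple of $\sqrt d\log d$ and $q$ is polynomial, strong self-concordance lowers the number of rounds from $\Omega(d^{1/4}/\log d)$ to $O(\log d)$.
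\end{abstract}

\section{Introduction}

Distributions supported on convex sets arise in Bayesian inference with constrained parameters, in volume computation and in private data analysis. Their curvature can vary enormously over the support. Samplers deal with this as interior-point methods do, by measuring steps in a metric that depends on the position.

Formally, the target $\Pi$ has density proportional to $e^{-f}$ on an open convex set $\cK\subseteq\R^d$, and
\begin{equation}\label{eq:class}
\mu\,G(x)\preceq\nabla^2f(x)\preceq\lambda\,G(x)\qquad(x\in\cK)
\end{equation}
for a self-concordant metric $G$. \citet{sww} analyse the Metropolis-adjusted Preconditioned Langevin Algorithm (\textsf{MAPLA}) for this class. They assume a warm start and a bound $\beta$ on the local norm of $\nabla f$. Their mixing time contains the factor $\max\{d^3,d\lambda,\beta^2\}$. It improves to $\max\{d\beta,d\lambda,\beta^2\}$ if $G$ is also strongly, lower trace and average self-concordant, a combination that they call self-concordance$_{++}$.

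These are upper bounds for one Markov chain, and they raise two questions about the problem itself. What dependence on the dimension does a varying metric force on every algorithm? Do the stronger notions of self-concordance make sampling easier?

We address both questions for the number of adaptive rounds. An algorithm is given the minimiser of $f$. Like \textsf{MAPLA}, it learns about $f$, $G$ and $\cK$ only at the points that it queries. It may query $q$ points in each round, so our lower bounds cover sequential methods too. Table~\ref{tab:results} summarises the results.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Metric & Curvature & Lower bound & Upper bound\\
\midrule
self-concordant & $\lambda=O(\mu)$, even $\lambda=\mu$ & $\sqrt{d/\mu}$ & $\sqrt{d/\mu}$ $^{(*)}$\\
self-concordant$_{++}$ & $\lambda=3\mu$ & $\sqrt{d/\mu}$ & $\sqrt{d/\mu}$ $^{(*)}$\\
strongly self-concordant & $\lambda=\mu$ & $\sqrt d/\mu$ & $1$, if $\mu\ge C\sqrt d\log d$\\
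\bottomrule
\end{tabular}
\caption{Rounds from the mode at constant accuracy, for $1\le\mu\le d$, up to powers of $\log(dq)$. The bounds $(*)$ need $\mu\ge C\log^4d$ and use $q=d^{O(\log d)}$. The last upper bound uses $q=d^{O(1)}$.}
\label{tab:results}
\end{table}

For polylogarithmic $\mu$ in the range of $(*)$, the round complexity is therefore $\widetilde\Theta(\sqrt d)$, although the relative condition number is constant and the optimisation problem is already solved. For a constant metric, polylogarithmically many rounds suffice \citep{acv}. To our knowledge, neither a polynomial lower bound for all algorithms nor an $\widetilde O(\sqrt d)$-round sampler was known for the class \eqref{eq:class}.

The second question has a two-part answer. In the range of $(*)$, extra regularity of the metric does not help if the potential may deviate from it by a factor of three. Strong self-concordance of the potential itself can help exponentially.

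Our upper bounds concern rounds. They use far more queries in total than a Markov chain does, and they do not cover uniform distributions, for which $\mu=0$.

\textbf{Organisation.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:algo} describes the sampler. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists open questions.

\section{Background and related work}\label{sec:related}

Sampling with a self-concordant metric began with the Dikin walk \citep{kn}. \citet{llv} introduced strong self-concordance, and \citet{kv} added the lower trace and average conditions to handle general potentials. \citet{ck} obtain Dikin walk bounds using only first derivatives of the metric. For mirror Langevin methods, \citet{ccrz} reach a nearly linear dependence on $d$, assuming a relatively Lipschitz potential and exact simulation of mirror Brownian motion. \citet{gsty} sample a polytope with $m$ facets in $\widetilde O(m)$ iterations. They also show that the Hessian at the mode approximates the Hessian at a typical point once the logarithmic barrier has weight about $\sqrt d$. Theorem~\ref{thm:strong} finds the same threshold for all strongly self-concordant potentials.

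For well-conditioned potentials in the Euclidean metric, logarithmic lower bounds on rounds are known \citep{dogariu}, and $d^{\varepsilon}$ queries suffice at constant accuracy \citep{openai}. The Gaussian lower bounds of \citet{cdlln} disappear once the Hessian can be queried. Our lower bound hides a chain of random directions, as in parallel convex optimisation \citep{nem,dg}. Blocking distant queries with a wall to reach depth $\sqrt d$ is an idea of \citet{bjlls}. We make such a chain self-concordant, and use entropy to move the mass to its far end while the mode stays at its start.

Our sampler conditions on Gaussian observations, like the proximal sampler \citep{lst}. Estimating scores recursively over a tree of noise levels is due to \citet{hzdmz}, and solving for a Langevin trajectory in parallel appears in \citet{acv}. We write the whole recursion as one monotone equation and solve it by path-following in the sense of \citet{nn}. The proof of Lemma~\ref{lem:smooth} refines the stochastic proof of the Pr\'ekopa--Leindler inequality \citep{borell,lehec}. The proof of Lemma~\ref{lem:gauss} uses a simple case of the matrix Poincar\'e method \citep{aby}.

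\section{The Tree Langevin Path-following algorithm}\label{sec:algo}

\textbf{Notation.} We write $|v|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$ and $\|v\|_x=\|v\|_{G(x)}$. The density of $\cN(0,tI)$ is $\gamma_t$, and $\avg_j$ is an average over $j$. A map $g$ is monotone if $\ip{g(y)-g(y'),y-y'}\ge0$. The letters $c,C$ denote positive universal constants. For an accuracy $\delta\in(0,1/2)$, put
\[
\kappa=\lambda/\mu,\qquad L=\log(d\lambda/\delta).
\]
After one query and an affine change of variables, the minimiser is $0$, $f(0)=0$ and $\lambda G(0)=I$. Given a ratio $K\ge2$, set
\begin{equation}\label{eq:params}
\begin{gathered}
\tau=e^{-10L},\qquad m=\lceil16L/\log K\rceil,\qquad \tau_k=K^k\tau,\qquad s_k=\tau_{k+1}-\tau_k,\\
n=\lceil e^{400L}\rceil,\qquad h=n^{-1/2},\qquad S=\lceil200K^3(1+\sqrt{d/\mu})\rceil.
\end{gathered}
\end{equation}
We have not optimised the constants.

\subsection{Smoothed potentials and rings}

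Let $V_0(y)=\min_x\{f(x)+|x-y|^2/2\tau\}$ be the Moreau envelope of $f$. The minimising point $x=\prox(y)$ satisfies $y=x+\tau\nabla f(x)$ and $\nabla V_0(y)=\nabla f(x)$. Define
\[
e^{-V_{k+1}}=e^{-V_k}*\gamma_{s_k},\qquad
\nu_k(z\mid y)=e^{V_{k+1}(y)-V_k(z)}\gamma_{s_k}(z-y).
\]
Then
\begin{equation}\label{eq:Vk}
\nabla V_{k+1}(y)=\E_{\nu_k(\cdot\mid y)}\nabla V_k,\qquad 0\preceq\nabla^2V_k\preceq I/\tau_k .
\end{equation}
The second statement follows from $\nabla^2V_{k+1}=I/s_k-\mathrm{Cov}(\nu_k)/s_k^2$ and the Brascamp--Lieb and Cram\'er--Rao inequalities. If we start at $0$ and apply $\nu_{m-1},\dots,\nu_0$ in turn, the densities telescope. The final law is
\[
\Pi'\propto\exp\big(-V_0(y)-|y|^2/2(\tau_m-\tau)\big),
\]
which is close to $\Pi$.

We approximate each $\nu_k$ by an implicit Langevin chain with periodic time. Given $s>0$, maps $g_j$ and inputs $b_j\in\R^d$, the \emph{ring equation} is
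\begin{equation}\label{eq:ring}
(1+h)Y_j+hs\,g_j(Y_j)=Y_{j-1}+hb_j,\qquad j\in\mathbb Z/n\mathbb Z .
\end{equation}
Equivalently, $Y=R(b-sg(Y))$, where $R=R_h=h((1+h)I-\mathsf T)^{-1}$ and $\mathsf T$ is the cyclic shift. Summing a geometric series shows that $R$ is doubly stochastic with entries at most $2h$. It is monotone because $I-\mathsf T$ is. The \emph{Langevin ring of level $k$ at $y$} is the case
\[
s=s_k,\qquad g_j=\nabla V_k,\qquad b_j=y+\sqrt{2s_k/h}\,\xi_j,
\]
with independent standard Gaussian vectors $\xi_j$.

\subsection{The tree equation}

We cannot query $\nabla V_k$, so we replace it by an average over the rings below. Take the complete $n$-ary tree whose leaves have height $0$ and whose root has height $m$. The children of a node $v$ are $v1,\dots,vn$. Each node other than the root carries an independent $\xi_v\sim\cN(0,I)$.

The unknowns are points $x_\ell\in\cK$, one for each leaf. Let $p_v$ be the average of $\nabla f(x_\ell)$ over the leaves descending from $v$. For $\theta\in[0,1]^m$ we require $y_{\mathrm{root}}=0$ and
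\begin{equation}\label{eq:tree}
y_{vj}=y_v+\theta_k\sum_iR_{ji}\big(\sqrt{2s_k/h}\,\xi_{vi}-s_kp_{vi}\big),\qquad x_\ell=y_\ell-\tau p_\ell,
\end{equation}
where $k\in\{0,\dots,m-1\}$ is the height of $vj$. Eliminating the $y_v$ gives
\begin{equation}\label{eq:system}
x+\cM_\theta\nabla f(x)=\Xi_\theta,\qquad
\cM_\theta=\tau I+\sum_k\theta_ks_k\,I_{n^{m-k-1}}\otimes R\otimes P_k .
\end{equation}
Here $\nabla f$ acts on each leaf, $P_k$ is the orthogonal projection onto constants in $\R^{n^k}$, and $\Xi_\theta$ is a known linear function of the noise. We have
\begin{equation}\label{eq:mono}
\ip{p,\cM_\theta p}\ge\tau|p|^2,\qquad\|\cM_\theta\|_\op\le\tau_m .
\end{equation}
Thus $\cM_\theta^{-1}$ is strongly monotone. As $f$ is a closed convex function (Section~\ref{sec:prelim}), Minty's theorem gives \eqref{eq:system} a unique solution $x^\theta$. At $\theta=0$ every leaf is at the mode.

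\subsection{Implementing \TLP}

The \emph{schedule} raises $\theta_0$ from $0$ to $1$ in $S$ equal steps, then $\theta_1$, and so on up to $\theta_{m-1}$.

\begin{framed}
\noindent\textbf{Algorithm: Tree Langevin Path-following (\TLP).}
\begin{enumerate}
\item Draw the noise, and set $c_\ell=0$ for every leaf.
\item For each new value $\theta$ in the schedule, run the following \emph{corrector}.
\begin{enumerate}
\item Query $H_\ell=4\lambda G(c_\ell)$ for all $\ell$. Put $H=\bigoplus_\ell H_\ell$ and $z=c$.
\item Repeat $\lceil4000\kappa mL\rceil$ times: query all $\nabla f(z_\ell)$, solve the linear system
\[
w+\cM_\theta\big(\nabla f(z)+H(w-z)\big)=\Xi_\theta,
\]
and set $z_\ell=c_\ell+(w_\ell-c_\ell)/\max\{1,2\|w_\ell-c_\ell\|_{c_\ell}\}$.
\item Set $c=z$.
\end{enumerate}
\item For the first leaf $\ell$, output a draw from $\cN(c_\ell,e^{-6L}I)$.
\end{enumerate}
\end{framed}

Every query lies in $\cK$ by \eqref{eq:dikin} below. Each round has $n^m$ queries, and the arithmetic between rounds is polynomial in $dn^m$.

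\section{Round complexity guarantees}\label{sec:results}

\subsection{Preliminaries}\label{sec:prelim}

\subsubsection{Classes of metrics}

A metric is a $C^1$ map $G$ from $\cK$ to the positive definite matrices, with $\|G(x)\|_\op\to\infty$ at every boundary point.

\begin{definition}
The metric is \emph{self-concordant} if $\|G(x)^{-1/2}\D G(x)[v]G(x)^{-1/2}\|_\op\le2\|v\|_x$ for all $x,v$. It is \emph{strongly self-concordant} if this holds with the Frobenius norm.
\end{definition}

\begin{definition}
A strongly self-concordant $C^2$ metric is \emph{self-concordant$_{++}$} if it also has the following properties at every $x$.
\begin{itemize}
\item Lower trace: $\tr(G(x)^{-1}\D^2G(x)[v,v])\ge-\|v\|_x^2$ for all $v$.
\item Average: for each $\varepsilon\in(0,1)$ there is $r_\varepsilon>0$, depending only on $\varepsilon$, such that if $r\le r_\varepsilon$ and $v\sim\cN(0,\frac{r^2}{d}G(x)^{-1})$, then with probability at least $1-\varepsilon$ we have $x+v\in\cK$ and $\|v\|_{x+v}^2-\|v\|_x^2\le2\varepsilon r^2/d$.
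\end{itemize}
\end{definition}

We use two standard consequences of self-concordance \citep[see][Appendix A.2]{sww}. Let $x\in\cK$ and $r=\|y-x\|_x$. Then
\begin{gather}
r<1\ \Longrightarrow\ y\in\cK\ \text{ and }\ (1-r)^2G(x)\preceq G(y)\preceq(1-r)^{-2}G(x),\label{eq:dikin}\\
y\in\cK\ \Longrightarrow\ \|y-x\|_{x+t(y-x)}\ge r/(1+tr)\quad\text{for }t\in[0,1].\label{eq:line}
\end{gather}

\subsubsection{Function classes}

Potentials are $C^2$, satisfy \eqref{eq:class} with $\mu\ge1$, and have a minimiser. Integrating \eqref{eq:line} gives
\begin{equation}\label{eq:growth}
\begin{gathered}
\ip{\nabla f(y)-\nabla f(x),y-x}\ge\frac{\mu r^2}{1+r},\\
f(y)-f(x)-\ip{\nabla f(x),y-x}\ge\mu\big(r-\log(1+r)\big)\ge\frac{\mu(r-1)}2 .
\end{gathered}
\end{equation}
If $y\in\partial\cK$, then \eqref{eq:dikin} gives $\|y-x\|_{x+t(y-x)}\ge1/(1-t)$, so $f\to\infty$ along the segment. Hence $f$, extended by $+\infty$, is closed and convex.

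\subsubsection{Oracles and rounds}

An algorithm knows $d,\mu,\lambda$ and the minimiser. In each round it chooses at most $q$ points, using its randomness and all earlier answers. The \emph{local oracle} says whether each point lies in $\cK$. If it does, the oracle returns the germs of $f$ and $G$ there, and so all their derivatives. Our upper bounds use only $\nabla f$ and $G$. The algorithm has \emph{accuracy $\delta$} if its output law is within $\delta$ of $\Pi$ in total variation.

\subsection{Main results}

\paragraph{Self-concordance alone.}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $G$ be self-concordant, let \eqref{eq:class} hold, and let $K\ge2$. If $\mu\ge CK\kappa L^4$, then \TLP{} has accuracy $\delta$ and uses
\[
O\big(\kappa K^3L^3(1+\sqrt{d/\mu})\big)
\]
rounds, each with $\exp(O(L^2/\log K))$ queries.
\end{theorem}

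\paragraph{A lower bound for all algorithms.}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $d\ge3$ and $\mu\ge1$. Consider a randomised algorithm with accuracy $1/2$ that makes at most $q$ local queries per round. It needs at least $\lfloor c\sqrt{d/(\mu\log(dq))}\rfloor$ rounds on each of these classes:
\begin{enumerate}
\item[(a)] $G$ is self-concordant and $\lambda=\mu$;
\item[(b)] $G$ is a self-concordant$_{++}$ Hessian metric and $\lambda=3\mu$.
\end{enumerate}
It needs at least $\lfloor c\sqrt d/(\mu\log(dq))\rfloor$ rounds on the class
\begin{enumerate}
\item[(c)] $G$ is strongly self-concordant and $\lambda=\mu$.
\end{enumerate}
\end{theorem}

\paragraph{Strongly self-concordant potentials.}

\begin{theorem}\label{thm:strong}
There is a universal constant $C$ with the following property. If $G=\nabla^2f/\mu$ is strongly self-concordant and $\mu\ge CL\sqrt d$, then accuracy $\delta$ is achievable with one metric query and $O(L)$ rounds of $(d\mu/\delta)^{O(1)}$ gradient queries.
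\end{theorem}

\subsubsection{A discussion of the results}

Let $\kappa$ and $\delta$ be constant, and let $\mu\le d$. Taking $K=2$ in Theorem~\ref{thm:upper} gives the entries $(*)$ of Table~\ref{tab:results}. Theorem~\ref{thm:lower} matches them up to logarithms with the same $q$. If $\mu\ge d^{2\varepsilon}$ for a fixed $\varepsilon>0$ and $d$ is large, we may take $K=d^\varepsilon$. The total work is then polynomial, and there are $\widetilde O(d^{3\varepsilon}\sqrt{d/\mu})$ rounds. Theorems~\ref{thm:lower}(a) and~\ref{thm:strong} give the exponential separation, and Theorem~\ref{thm:lower}(c) shows that the threshold $\sqrt d$ is sharp up to logarithms.

The lower bounds do not apply to algorithms that receive a warm start or a global description of $G$. In particular, they are consistent with the mixing times of \citet{sww}.

The main difficulty in Theorem~\ref{thm:upper} is that the usual analysis of path-following would pay for the square root of the number of leaves. We need every leaf to stay in its own Dikin ellipsoid at every step. Monotonicity bounds the displacement only on average over a ring. We upgrade this to a bound at each node by Gaussian concentration, one scale at a time. This works because a coarse form of self-concordance survives smoothing with no loss in the dimension.

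In Theorem~\ref{thm:lower}, a Gaussian block $z$ vanishes at the mode but has large norm at typical points. That norm pushes a scalar coordinate $t$ past about $\sqrt{d/\mu}$ hidden constraints, and each round reveals only one of them.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:key} states the key lemmas. Section~\ref{sec:complete} derives the theorems from them, and Section~\ref{sec:lemmas} proves the lemmas.

We often use Gaussian concentration: a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2\Lambda}$ with probability at most $e^{-\Lambda}$. We also use integration by parts. If $Y$ has density proportional to $e^{-U}$ on $\R^k$, where $U$ is convex, differentiable and tends to infinity at the boundary of its domain, then
\begin{equation}\label{eq:ibp}
\E\,U(Y)-U(0)\le\E\ip{\nabla U(Y),Y}=k .
\end{equation}
In the upper bounds, $L\ge\log\mu$ exceeds any given universal constant, and $d,\lambda\le e^L$.

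\subsection{A pathway to the bounds}\label{sec:key}

\paragraph{Upper bounds.}
For a convex function $V$, put $J_V(y,y')=V(y)+V(y')-2V(\frac{y+y'}2)$. We measure displacements at height $k$ by
\[
\cE_k(y,y')=\ip{\nabla V_k(y)-\nabla V_k(y'),y-y'} .
\]

\begin{lemma}\label{lem:smooth}
Let $G$ be self-concordant and $\mu\ge4$. For all $k,y,y'$, with $J=J_{V_k}(y,y')$,
\begin{equation}\label{eq:coarse}
\|y'-y\|^2_{\nabla^2V_k(y)}\le30\lambda e^{2J/\mu}+4J .
\end{equation}
Consequently $\min\{\cE_k,\mu\}$ is $11\sqrt{\lambda/\tau_k}$-Lipschitz in each argument.
\end{lemma}

\begin{lemma}\label{lem:ring}
If the $g_j:\R^d\to\R^d$ are continuous and monotone, then \eqref{eq:ring} has a unique solution. Let $Y,Y'$ be the solutions for inputs $b,b'$.
\begin{enumerate}
\item[(a)] $|Y_j-Y_j'|\le\sum_iR_{ji}|b_i-b_i'|$.
\item[(b)] $s\avg_jg_j(Y_j)=\avg_j(b_j-Y_j)$.
\item[(c)] If $b_j-b_j'=w$ for all $j$, then
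\[
\avg_j\ip{g_j(Y_j)-g_j(Y_j'),Y_j-Y_j'}\le\avg_j\ip{g_j(Y_j)-g_j(Y_j'),w}.
\]
\item[(d)] In the Langevin ring of level $k$ at $y$, each $Y_j$ is $2\sqrt{s_k}$-Lipschitz in $\xi$, and $\avg_j\nabla V_k(Y_j)$ is $3\sqrt{h/s_k}$-Lipschitz in $\xi$. If $hK\le1$, the law of $Y_j$ is within $10K\sqrt{s_khd}$ of $\nu_k(\cdot\mid y)$ in $W_2$.
\end{enumerate}
\end{lemma}

Call a random point $\hat x$ \emph{good} if it can be coupled to a point $\bar y$ whose law is within $e^{-6L}$ of $\Pi'$ in $W_2$, so that $|\hat x-\prox(\bar y)|\le e^{-6L}$ with probability at least $1-e^{-L}$.

\begin{lemma}\label{lem:output}
If $\mu\ge C$, $\tau_m\ge e^{6L}$ and $\hat x$ is good, then a draw from $\cN(\hat x,e^{-6L}I)$ has accuracy $\delta$.
\end{lemma}

\begin{lemma}\label{lem:track}
Under the hypotheses of Theorem~\ref{thm:upper}, there are random points $\bar y_\ell$ whose laws are within $e^{-6L}$ of $\Pi'$ in $W_2$, such that the following hold with probability at least $1-e^{-L}$.
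\begin{enumerate}
\item[(i)] $\|x_\ell^{\theta'}-x_\ell^\theta\|_{x_\ell^\theta}\le1/6$ for all leaves and all consecutive $\theta,\theta'$ in the schedule.
\item[(ii)] At the final $\theta$, $|x_\ell^\theta-\prox(\bar y_\ell)|\le e^{-7L}$ for all leaves.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:correct}
Under the same hypotheses, suppose that $\|x_\ell^\theta-c_\ell\|_{c_\ell}\le1/4$ for all $\ell$ when the corrector starts. Then its final iterate satisfies $\|z_\ell-x_\ell^\theta\|_{x_\ell^\theta}\le1/20$ and $|z_\ell-x_\ell^\theta|\le e^{-7L}$ for all $\ell$.
\end{lemma}

For Theorem~\ref{thm:strong}, put $a(x)=\min\{\|\nabla^2f(x)-I\|_\op,1/2\}$ on $\cK$, and $a=1/2$ elsewhere.

\begin{lemma}\label{lem:gauss}
Under the hypotheses of Theorem~\ref{thm:strong}, $a$ is $4/\sqrt\mu$-Lipschitz. If $Z\sim\cN(0,tI)$ with $t\le4$, then $a(Z)\le1/8$ and $|\nabla f(Z)-Z|\le\sqrt\mu/100$ with probability at least $1-e^{-402L}$.
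\end{lemma}

\paragraph{The hard instance.}
This construction has its own notation and does not use \eqref{eq:params}. We choose small constants $c_1,c_2,c_3$ and then a large constant $C_1$, in that order. Put
\[
\Gamma=\log(dq),\quad b=C_1\mu\Gamma,\quad \rho=\sqrt{d/b},\quad M=\frac d{640\Gamma},\quad N=\lfloor c_3\alpha\rho\rfloor .
\]
Here $\alpha=1$ in cases (a) and (b), and $\alpha=b^{-1/2}$ in case (c). We may assume $N\ge1$. Then $d$ is large, $\rho\ge1$, $N\le M$ and $N^2\le d$.

Write $x=(t,z,y)$, where $t\in\R$, $y\in\R^{\lfloor d/2\rfloor}$ and $z$ holds the other coordinates. For orthonormal vectors $v_1,\dots,v_N$ in the $y$-space, put $u_j=\ip{v_j,y}$ and $a_j=4j-t$. Write $[u]=\sqrt{1+u^2}$. Fix three smooth functions:
\begin{itemize}
\item $p$ is even, $p''>0$, $p(u)=u^2/2$ for $|u|\le1$, and $p''(u)=u^{-2}$ for $|u|\ge2$;
\item $\omega\ge0$ equals $-\log s$ for $0<s\le1/2$ and vanishes for $s\ge1$;
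\item $\chi$ takes values in $[0,1]$, vanishes on $[0,1/20]$ and equals $1$ on $[1/10,\infty)$.
\end{itemize}
Note that $p'$ is bounded. Define
\begin{gather*}
Q(y)=\tfrac12|y|^2+\sum_{j\le N}\big(p(u_j)-\tfrac12u_j^2\big),\qquad B(y)=-M\log\big(1-Q(y)/M\big),\\
\psi=\tfrac12(t^2+|z|^2)+B(y)+c_1\sum_{j\le N}\omega\Big(\frac{u_j+a_j}{[u_j]}\Big),\qquad
g=-c_2\alpha\rho^2\tanh(t/\rho)\,\chi(|z|^2/\rho^2).
\end{gather*}
The potential is $f=b(\psi+g)$ on the convex set $\cK=\{Q<M,\ u_j+a_j>0\text{ for all }j\}$. The metric is $\nabla^2f/\mu$ in cases (a) and (c), and $\frac b{2\mu}\nabla^2\psi$ in case (b).

\begin{lemma}\label{lem:regular}
For every choice of $v_1,\dots,v_N$, this instance belongs to the corresponding class in Theorem~\ref{thm:lower}, and its minimiser is $0$.
\end{lemma}

\begin{lemma}\label{lem:mass}
For every choice of $v_1,\dots,v_N$, we have $\Pi(t\le5N)\le1/10$.
\end{lemma}

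\subsection{Complete proofs of the theorems}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:track}. We claim that $\|c_\ell-x_\ell^\theta\|_{x_\ell^\theta}\le1/20$ after the corrector for $\theta$. This holds initially, with $\theta=0$. If it holds for $\theta$, then \eqref{eq:dikin} gives, for the next value $\theta'$,
\[
\|x_\ell^{\theta'}-c_\ell\|_{c_\ell}\le\frac{1/6+1/20}{1-1/20}<\frac14 .
\]
Lemma~\ref{lem:correct} now gives the claim for $\theta'$. At the end, Lemmas~\ref{lem:track}(ii) and~\ref{lem:correct} show that $c_\ell$ is good, so Lemma~\ref{lem:output} gives the accuracy.

There are $O(mS\cdot\kappa mL)$ rounds with $n^m$ queries each. Since $K\le\mu\le e^L$, we have $m\le17L/\log K$, which gives the stated counts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the randomness of an algorithm with $N-1$ rounds, and regard its output as a query in round $N$. Draw the orthonormal vectors $v_1,\dots,v_N$ uniformly at random.

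First run the algorithm against a surrogate oracle. For a query $(t,z,y)$ in round $k$, let $y'$ be the component of $y$ orthogonal to $v_1,\dots,v_{k-1}$. The surrogate answers ``infeasible'' if $|y'|^2\ge4M$ or $t\ge4k+1$. Otherwise it answers according to the instance with all terms and constraints of index $j>k$ deleted.

In this run, the queries of round $k$ depend only on $v_1,\dots,v_{k-1}$. Given these vectors, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a space of dimension at least $d/4$. Concentration on the sphere gives
\[
\mathbb P\big(u_j^2>|y'|^2/8M\big)\le2e^{-d/64M}=2(dq)^{-10}.
\]
There are at most $N^2q\le dq$ such events. With probability at least $9/10$, none occurs. In that case the surrogate agrees with the true oracle, as the following three cases show.
\begin{itemize}
\item If $|y'|^2\ge4M$, then $Q(y)\ge\frac12|y'|^2(1-N/8M)\ge M$, and the query is infeasible.
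\item Otherwise $|u_j|<1$ for all $j\ge k$. If $t\ge4k+1$, then $u_k+a_k<0$, and the query is infeasible.
\item In the remaining case, $|u_j|<1$ and $u_j+a_j>2>[u_j]$ for all $j>k$. The deleted constraints are slack, and the deleted terms vanish near the query.
\end{itemize}
On this event the output lies outside $\cK\cap\{t\ge4N+1\}$. By averaging, there is a fixed choice of the $v_j$ for which the randomised algorithm lands in this set with probability at most $1/10$. The set has $\Pi$-measure at least $9/10$ by Lemma~\ref{lem:mass}. The instance is admissible by Lemma~\ref{lem:regular}, so accuracy $1/2$ needs at least $N$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Use \eqref{eq:params} with $K=e^{16L}$, so that $m=1$. Put $\theta=1$, $s=s_0$ and $\cM=\tau I+sR$. If $x$ solves \eqref{eq:system}, the points $y_j=x_j+\tau\nabla f(x_j)$ form the Langevin ring of level $0$ at $0$. Their law is within $e^{-6L}$ of $\Pi'$ by Lemma~\ref{lem:ring}(d). By Lemma~\ref{lem:output}, it suffices to compute $x_1$ to precision $e^{-6L}$ with probability $1-e^{-L}$.

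With $\varphi(x)=\nabla f(x)-x$, equation \eqref{eq:system} reads $x=Z-\mathcal Q\varphi(x)$, where $Z=(I+\cM)^{-1}\Xi$ and $\mathcal Q=(I+\cM)^{-1}\cM$. Put $h'=h(1+\tau+s)/(1+\tau)$. Then $(I+\cM)^{-1}R=R_{h'}/(1+\tau+s)$, and so
\[
Z=\frac{\sqrt{2s/h}}{1+\tau+s}R_{h'}\xi,\qquad
\mathcal Q=\frac1{1+\tau}\Big(\tau I+\frac s{1+\tau+s}R_{h'}\Big).
\]
The matrix $R_{h'}$ is doubly stochastic with entries at most $2h'$. Hence $Z_j\sim\cN(0,tI)$ with $t\le4$, and $\mathcal Q$ has nonnegative entries with row sums at most $1$.

With probability at least $1-e^{-L}$, the conclusions of Lemma~\ref{lem:gauss} hold at all $n$ points $Z_j$. On the ball of radius $\sqrt\mu/32$ about $Z_j$ we then have $a\le1/4$. So this ball lies in $\cK$, and $\varphi$ is $1/4$-Lipschitz on it. As $1/100+1/128<1/32$, the map $x\mapsto Z-\mathcal Q\varphi(x)$ preserves the product of these balls. It contracts the norm $\max_j|x_j|$ by a factor $1/4$. Starting from $Z$, it reaches the required precision in $O(L)$ iterations, each of which is one round.
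\end{proof}

\subsection{Proving the key lemmas}\label{sec:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:smooth}}

\emph{The potential $f$.} For $x,x'\in\cK$, put $v=(x'-x)/2$ and $r=\|v\|_x$. By \eqref{eq:line},
\[
J_f(x,x')=\int_0^2\min\{t,2-t\}\,\|v\|^2_{\nabla^2f(x+tv)}\dd t\ge\mu\int_0^1\frac{tr^2\,\dd t}{(1+tr)^2}\ge\mu\big(\log(1+r)-1\big).
\]
Hence $\|x'-x\|^2_{\nabla^2f(x)}\le4\lambda r^2\le30\lambda e^{2J_f/\mu}$.

\emph{The envelope $V_0$.} Let $x=\prox(y)$, $x'=\prox(y')$ and $w=(y'-y)-(x'-x)$. Using $(x+x')/2$ as a candidate in the minimum that defines $V_0((y+y')/2)$ gives
\[
J_{V_0}(y,y')\ge J_f(x,x')+|w|^2/4\tau.
\]
Also $\nabla^2V_0(y)=(\nabla^2f(x)^{-1}+\tau I)^{-1}$, so
\[
\|y'-y\|^2_{\nabla^2V_0(y)}\le\|x'-x\|^2_{\nabla^2f(x)}+|w|^2/\tau.
\]
This proves \eqref{eq:coarse} for $k=0$.

\emph{Gaussian smoothing.} Let $T=\tau_k-\tau$ and $e^{-U_t}=e^{-V_0}*\gamma_{T-t}$, so that $U_0=V_k$ and $U_T=V_0$. Each $U_t$ is convex with a $1/\tau$-Lipschitz gradient, and $\partial_tU+\frac12\Delta U=\frac12|\nabla U|^2$. Let $W$ be a Brownian motion. If $\dd X=u\,\dd t+\dd W$ with $u$ adapted and square integrable, It\^o's formula gives
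\begin{equation}\label{eq:ito}
\dd U_t(X_t)=\tfrac12\big(|u+\nabla U_t(X_t)|^2-|u|^2\big)\dd t+\ip{\nabla U_t(X_t),\dd W}.
\end{equation}
Thus $V_k(X_0)\le\E[V_0(X_T)+\frac12\int_0^T|u|^2]$, with equality for $u=-\nabla U_t(X_t)$.

Let $(X,u)$ and $(X',u')$ be these optimal processes from $y$ and $y'$, driven by the same $W$. From the point $y+\varepsilon(y'-y)$, use the control $u+\varepsilon(u'-u)$. The resulting upper bound on $V_k$ holds for all real $\varepsilon$ and is exact at $\varepsilon=0$. Comparing second derivatives at $0$ gives
\begin{equation}\label{eq:second}
\|y'-y\|^2_{\nabla^2V_k(y)}\le\E\Big[\|X_T'-X_T\|^2_{\nabla^2V_0(X_T)}+\int_0^T|u-u'|^2\Big].
\end{equation}
Differentiation under the expectation is valid because $\nabla^2V_0$ is bounded and continuous.

Apply \eqref{eq:ito} to $X$, to $X'$ and to their midpoint. With $\zeta=\frac{u+u'}2+\nabla U_t(\frac{X+X'}2)$, we obtain
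\[
\Sigma:=J_{V_0}(X_T,X_T')+\frac14\int_0^T|u-u'|^2=J-\int_0^T|\zeta|^2\dd t-2\int_0^T\ip{\zeta,\dd W}.
\]
So $e^{(\Sigma-J)/2}$ is a stochastic exponential, and $\E e^{\Sigma/2}\le e^{J/2}$. By the case $k=0$, the right side of \eqref{eq:second} is at most $\E[30\lambda e^{2\Sigma/\mu}+4\Sigma]$. As $\mu\ge4$, Jensen's inequality gives \eqref{eq:coarse}.

\emph{The Lipschitz bound.} Convexity gives $J\le\cE_k/2$. Where $\cE_k\le\mu$, the right side of \eqref{eq:coarse} is therefore at most $84\lambda$. There, \eqref{eq:Vk} and co-coercivity of $\nabla V_k$ give
\[
|\nabla_y\cE_k|\le|\nabla^2V_k(y)(y-y')|+|\nabla V_k(y)-\nabla V_k(y')|\le\sqrt{84\lambda/\tau_k}+\sqrt{\mu/\tau_k}\le11\sqrt{\lambda/\tau_k}.
\]
The same holds for $y'$ by symmetry. \qed

\subsubsection{Proof of Lemma~\ref{lem:ring}}

The map $(1+h)I+hsg_j$ is a bijection whose inverse is $(1+h)^{-1}$-Lipschitz. Going once round the ring is thus a contraction, so the solution exists and is unique. Moreover,
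\[
(1+h)|Y_j-Y_j'|\le|Y_{j-1}-Y_{j-1}'|+h|b_j-b_j'|,
\]
which gives (a) because $R$ has nonnegative entries. Summing \eqref{eq:ring} gives (b). For (c), pair the identity $Y-Y'=w\mathbf 1-sR(g(Y)-g(Y'))$ with $g(Y)-g(Y')$, and use that $R$ is monotone.

The first Lipschitz bound in (d) follows from (a) and $\sum_iR_{ji}^2\le2h$. By (a) and (b), the average gradient changes by at most
\[
\frac2s\avg_j|b_j-b_j'|\le\sqrt{\frac8{shn}}\,|\xi-\xi'|.
\]
Since $hn=1/h$, this gives the second bound.

For the last claim, let $\mathsf b(x)=x-y+s\nabla V_k(x)$, which is $K$-Lipschitz. Let $X$ be the stationary solution of $\dd X=-\mathsf b(X)\dd t+\sqrt{2s}\,\dd W$, whose law is $\nu_k(\cdot\mid y)$. Take $\sqrt h\,\xi_j=W_{jh}-W_{(j-1)h}$. Integration by parts gives $\E|\mathsf b(X_t)|^2\le Ksd$, so increments of $X$ over a time at most $h$ have $L^2$ norm at most $3\sqrt{shd}$.

The points $X_{jh}$ therefore satisfy the recursion in \eqref{eq:ring}, without periodicity, with inputs perturbed by at most $3K\sqrt{shd}$ in $L^2$. Let $\epsilon=\|Y_n-X_{nh}\|_{L^2}$. We have $Y_0=Y_n$, $(1+h)^{-n}\le h$ and $\|X_{nh}-X_0\|_{L^2}\le2\sqrt{sd}$. Iterating the one-step inequality gives
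\[
\epsilon\le h(\epsilon+2\sqrt{sd})+3K\sqrt{shd},
\]
and so $\epsilon\le10K\sqrt{shd}$. All the $Y_j$ have the same law by cyclic symmetry. \qed

\subsubsection{Proof of Lemma~\ref{lem:output}}

Put $\sigma=e^{-3L}$ and $\Pi_0\propto e^{-V_0}$. By \eqref{eq:dikin}, the unit ball lies in $\cK$, and $0\le V_0\le f\le2$ on it. Everywhere, $|y-\prox(y)|^2\le2\tau V_0(y)$. By \eqref{eq:ibp}, $V_0$ has mean at most $d$ under both $\Pi_0$ and $\Pi'$. We make four comparisons, each with error $O(e^{-L})$.

\emph{The output and $\Pi'*\gamma_{\sigma^2}$.} Couple $\bar y$ optimally with $Y\sim\Pi'$. As $\prox$ is $1$-Lipschitz, $\E|\prox(\bar y)-Y|\le e^{-6L}+\sqrt{2\tau d}$. Shifting $\gamma_{\sigma^2}$ by $w$ costs at most $|w|/\sigma$ in total variation. The error is at most $e^{-L}+(2e^{-6L}+\sqrt{2\tau d})/\sigma$.

\emph{$\Pi'$ and $\Pi_0$.} By \eqref{eq:growth}, $|x|\le\sqrt\lambda(1+2f(x)/\mu)$. Applying this at $\prox(y)$ gives $\E_{\Pi_0}|y|\le e^L$. Hence
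\[
\TV(\Pi',\Pi_0)\le\E_{\Pi_0}\big[1-e^{-|y|^2/2(\tau_m-\tau)}\big]\le e^L/\sqrt{\tau_m-\tau}.
\]

\emph{$\Pi_0*\gamma_{\sigma^2}$ and $\Pi_0$.} Convexity and $V_0\le2$ on the unit ball give $|\nabla V_0(y)|\le\ip{\nabla V_0(y),y}+2$. So $\E_{\Pi_0}|\nabla V_0|\le d+2$, and the error is at most $\sigma\sqrt d(d+2)$.

\emph{$\Pi_0$ and $\Pi$.} The set $\{V_0\le\sigma^2/2\tau\}$ has $\Pi_0$-measure at least $1-2\tau d/\sigma^2$. On it, $x=\prox(y)$ satisfies $|y-x|\le\sigma$. Thus $(1-\sigma)y=(1-\sigma)x+\sigma w$ with $|w|\le1$, and $f((1-\sigma)y)\le V_0(y)+2\sigma$. Integrating, and using $V_0\le f$, gives
\[
1-\TV(\Pi_0,\Pi)\ge\frac{\int e^{-f}}{\int e^{-V_0}}\ge(1-\sigma)^de^{-2\sigma}(1-2\tau d/\sigma^2).
\]

The total error is $O(e^{-L})=O(\delta/d\lambda)$, which is at most $\delta$ when $\mu\ge C$. \qed

\subsubsection{Proof of Lemma~\ref{lem:track}}

Put $\Lambda=500mL$ and $\eta=e^{-80L}$. For a large constant $C$ in Theorem~\ref{thm:upper},
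\begin{equation}\label{eq:budget}
\Lambda\le\mu,\qquad64m\sqrt{K\lambda\Lambda}\le\mu/200,\qquad K\le e^L,\qquad\tau_m\le e^{7L}.
\end{equation}
Define the \emph{ideal tree} $\bar y^\theta$ from the root downwards by the first equation in \eqref{eq:tree}, with $p_{vi}$ replaced by $\nabla V_k(\bar y_{vi})$. Wherever $\theta_k=1$, the children of $v$ form the Langevin ring of level $k$ at $\bar y_v$.

At the final $\theta$, each step from a parent to a child is within $\eta$ of $\nu_k$ in $W_2$, by Lemma~\ref{lem:ring}(d). It is $1$-Lipschitz in the parent, by Lemma~\ref{lem:ring}(a). So the law of each $\bar y_\ell$ is within $m\eta\le e^{-6L}$ of $\Pi'$.

Now fix consecutive $\theta,\theta'$, and use primes for the objects at $\theta'$. Let $a$ be the coordinate in which they differ. All nodes above height $a$ are at $0$, and $\theta_k=\theta_k'=1$ for $k<a$. Below we discard events of probability at most $e^{-\Lambda}$ each. Over the whole schedule there are $O(mSdn^m)\le e^{\Lambda-L}$ of them.

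\emph{Step 1: the displacement at height $a$.} Consider one ring at this height, and write $s=s_a$ and $Z=\sqrt{2s/h}\,R\xi$. Each $Z_j$ is a centred Gaussian with covariance at most $4sI$. We may therefore assume $|Z_j|\le\zeta:=4\sqrt{s(d+\Lambda)}$ for all $j$.

We also have $|\nabla V_a(0)|\le\sqrt{2d/\tau_a}\le\zeta/\tau_a$. This is clear for $a=0$. For $a\ge1$, put $T=\tau_a-\tau\ge\tau_a/2$. Then $\nabla V_a(0)=-\E Y/T$, where $Y$ has density proportional to $e^{-V_0}\gamma_T$, and \eqref{eq:ibp} gives $\E|Y|^2\le Td$.

The points $w_j=\bar y_{vj}-\theta_aZ_j$ solve \eqref{eq:ring} with zero inputs and maps $g_j(w)=\theta_a\nabla V_a(w+\theta_aZ_j)$. The zero sequence solves it with inputs $sg_j(0)$. Lemma~\ref{lem:ring}(a) gives $|w_j|\le2K\zeta$, and so $|\nabla V_a(\bar y_{vj})|\le3K\zeta/\tau_a$. It follows that $|g_j'(w_j)-g_j(w_j)|\le4K\zeta/(S\tau_a)$. A second use of Lemma~\ref{lem:ring}(a) gives $|w_j-w_j'|\le4K^2\zeta/S$. Hence
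\[
\cE_a(\bar y_{vj},\bar y_{vj}')\le\frac{|\bar y_{vj}-\bar y_{vj}'|^2}{\tau_a}\le\frac{25K^4\zeta^2}{S^2\tau_a}\le\frac\mu{100}.
\]
In particular $|\bar y_{vj}-\bar y_{vj}'|\le e^{4L}$. By Lemma~\ref{lem:ring}(a), this Euclidean bound passes to all descendants.

\emph{Step 2: descending the ideal tree.} Let $v$ have height $k+1\le a$. Condition on the noise at heights above $k$, which fixes $\bar y_v$ and $\bar y_v'$. By \eqref{eq:Vk} and Lemma~\ref{lem:ring}(d), the conditional mean of $\avg_j\nabla V_k(\bar y_{vj})$ is within $10K\sqrt{s_khd}/\tau_k\le\eta$ of $\nabla V_{k+1}(\bar y_v)$. Applying concentration to each coordinate, we may assume
\begin{equation}\label{eq:residual}
|\avg_j\nabla V_k(\bar y_{vj})-\nabla V_{k+1}(\bar y_v)|\le\eta+3\sqrt{2\Lambda dh/s_k}\le2\eta,
\end{equation}
and likewise at $\theta'$.

The conditional law of the pair $(\bar y_{vj},\bar y_{vj}')$ does not depend on $j$. Taking expectations in Lemma~\ref{lem:ring}(c) gives
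\[
\E\,\cE_k(\bar y_{vj},\bar y_{vj}')\le\cE_{k+1}(\bar y_v,\bar y_v')+2\eta e^{4L}.
\]
By Lemmas~\ref{lem:smooth} and~\ref{lem:ring}(d), the function $\min\{\cE_k(\bar y_{vj},\bar y_{vj}'),\mu\}$ is $44\sqrt{K\lambda}$-Lipschitz in the noise of this ring. We may therefore assume
\[
\min\{\cE_k(\bar y_{vj},\bar y_{vj}'),\mu\}\le\cE_{k+1}(\bar y_v,\bar y_v')+64\sqrt{K\lambda\Lambda}.
\]
By Step 1, \eqref{eq:budget} and induction, the right side never exceeds $3\mu/200$, so the truncation is inactive. Thus $\cE_0(\bar y_\ell,\bar y_\ell')\le3\mu/200$ at every leaf.

\emph{Step 3: the actual tree is close to the ideal one.} We define a response map $g_v$ for each node of height at most $a$. At a leaf, $g_v=\nabla V_0$. At height $k+1$, solve \eqref{eq:ring} with $s=s_k$, maps $g_{vj}$ and inputs $y+\sqrt{2s_k/h}\,\xi_{vj}$, and put $g_v(y)=\avg_jg_{vj}(Y_j)$. By induction and Lemma~\ref{lem:ring}(a)--(c), these maps are continuous and monotone. By uniqueness, the solution of \eqref{eq:tree} has $p_v=g_v(y_v)$.

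For $v$ of height $k\le a$, let $\epsilon_v=g_v(\bar y_v)-\nabla V_k(\bar y_v)$. This vanishes at the leaves. Now let $v$ have height $k+1\le a$. Its ideal children solve the ring that defines $g_v(\bar y_v)$, with inputs perturbed by $s_k\epsilon_{vj}$. They are thus within $s_k\max_j|\epsilon_{vj}|$ of the unperturbed solution. Applying Lemma~\ref{lem:ring}(b) to that solution and to the Langevin ring gives
\[
|g_v(\bar y_v)-\avg_j\nabla V_k(\bar y_{vj})|\le\max_j|\epsilon_{vj}| .
\]
With \eqref{eq:residual}, this yields $|\epsilon_v|\le2m\eta$ at every node of height at most $a$.

Lemma~\ref{lem:ring}(a) now gives $|y_{vj}-\bar y_{vj}|\le|y_v-\bar y_v|+2m\eta s_k$ for children of height $k\le a$. At height $a$ we apply it to the maps $\theta_ag_{vj}$. Summing over the heights gives
\[
|y_\ell-\bar y_\ell|\le2m\eta\tau_m\le e^{-70L},
\]
and the same holds at $\theta'$. Since $x_\ell=\prox(y_\ell)$, this proves (ii).

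Finally, Step 2 and Lemma~\ref{lem:smooth} give $\cE_0(y_\ell,y_\ell')\le\mu/50$. With $r=\|x_\ell'-x_\ell\|_{x_\ell}$, \eqref{eq:growth} gives
\[
\cE_0(y_\ell,y_\ell')=\ip{p_\ell-p_\ell',x_\ell-x_\ell'}+\tau|p_\ell-p_\ell'|^2\ge\frac{\mu r^2}{1+r}.
\]
So $r\le1/6$, which is (i). \qed

\subsubsection{Proof of Lemma~\ref{lem:correct}}

Write $x=x^\theta$ and $\cM=\cM_\theta$. The linear system has a unique solution, since $(I+\cM H)v=0$ implies $\|v\|_H^2=-\ip{Hv,\cM Hv}\le0$.

On the ellipsoid $\{\|\cdot-c_\ell\|_{c_\ell}\le1/2\}$, \eqref{eq:dikin} gives $H_\ell/16\kappa\preceq\nabla^2f\preceq H_\ell$. Hence $r=\nabla f(z)-\nabla f(x)-H(z-x)$ satisfies
\[
\|r\|_{H^{-1}}\le\Big(1-\frac1{16\kappa}\Big)\|z-x\|_H .
\]
Put $v=w-x$ and $p=Hv+r$. Subtracting \eqref{eq:system} from the linear system gives $v=-\cM p$. By \eqref{eq:mono},
\[
\tau|p|^2\le-\ip{v,p}\le\|v\|_H\big(\|r\|_{H^{-1}}-\|v\|_H\big).
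\]
Therefore $\|v\|_H\le\|r\|_{H^{-1}}$ and $|v|\le\tau_m|p|\le e^{12L}\|r\|_{H^{-1}}$.

The next $z$ is the $H$-projection of $w$ onto the product of the ellipsoids, which contains $x$. So $\|z-x\|_H$ contracts by $1-1/16\kappa$ in each iteration. Its initial value is at most $\sqrt{\lambda n^m}\le e^{202mL}$. In the last iteration, therefore, $\|r\|_{H^{-1}}\le e^{-40L}$. Then $w$ already lies in the ellipsoids, so $z=w$. Both conclusions follow, using \eqref{eq:dikin} for the first. \qed

\subsubsection{Proof of Lemma~\ref{lem:gauss}}

Write $A=\nabla^2f$ and $\epsilon=\mu^{-1/2}$. On the open set $\{a<1/2\}$, strong self-concordance gives
\begin{equation}\label{eq:ssc}
\|\D A[u]\|_\fr\le4\epsilon|u|,\qquad\text{and hence}\qquad|\Delta\nabla f|\le4\epsilon\sqrt d .
\end{equation}
The function $a$ is continuous because $A$ blows up at $\partial\cK$. So it is $4\epsilon$-Lipschitz.

\emph{Fluctuations.} Put $F=\min\{1,2-4a\}(A-I)$, extended by zero outside $\cK$. Then $F$ is $12\epsilon$-Lipschitz in the operator norm, and $\|F\|_\op=a$ where $a\le1/4$. The third derivative is symmetric, so $\sum_i|(\partial_iA)u|^2=\|\D A[u]\|_\fr^2$. It follows that $\sum_i(\partial_iF)^2\preceq144\epsilon^2I$ almost everywhere.

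Let $Z\sim\cN(0,tI)$ with $t\le4$, and put $\bar F=F(Z)-\E F(Z)$. The Gaussian Poincar\'e inequality, applied to $Fu$, gives $\E\bar F^2\preceq C\epsilon^2I$. Applied to the entries of $\bar F^2$, it gives
\[
\E\tr\bar F^4\le\|\E\bar F^2\|_\fr^2+4t\,\E\sum_i\|\bar F\,\partial_iF\|_\fr^2\le C\epsilon^4d .
\]
Thus $\E\|\bar F\|_\op\le C\epsilon d^{1/4}\le1/200$. By concentration,
\begin{equation}\label{eq:fluct}
\mathbb P(\|\bar F\|_\op>0.01)\le e^{-c\mu}.
\end{equation}

\emph{The mean.} Let $W$ be a Brownian motion from $0$. We claim that $\|\E F(W_t)\|_\op\le0.05$ for all $t\le4$. This holds at $t=0$. Put $t_i=i/d$, and suppose that it holds up to time $t_i<4$.

Outside an event of probability $Cde^{-c\mu}$, for each $j\le i$ we have $\|F(W_{t_j})\|_\op\le0.06$ and $|W_t-W_{t_j}|\le0.015\sqrt\mu$ on $[t_j,t_{j+1}]$. Induction on $j$ then gives $a(W_{t_j})\le0.06$ and $a(W_t)\le0.12$ on that interval. So the first time $T$ at which $a(W_T)=1/8$ exceeds $t_{i+1}$ with probability at least $3/4$.

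Fix $t\le t_{i+1}$ and a vector $u$ with $|u|=\sqrt\mu/400$. Let $\Phi(x)=\nabla f(x+u)-\nabla f(x)$. Where $a(x)\le1/8$, \eqref{eq:ssc} gives
\[
\|\D\Phi\|_\fr\le0.01,\qquad|\Delta\Phi|\le8\epsilon\sqrt d,\qquad|\Phi(x)-A(x)u|\le0.01|u| .
\]
By It\^o's formula, $\E|\Phi(W_{t\wedge T})-\Phi(0)|\le0.02+16\epsilon\sqrt d\le|u|/400$. By Markov's inequality and \eqref{eq:fluct}, the three events
\[
T>t,\qquad|\Phi(W_{t\wedge T})-\Phi(0)|\le0.01|u|,\qquad\|F(W_t)-\E F(W_t)\|_\op\le0.01
\]
occur together with positive probability. On their intersection $|F(W_t)u|\le0.03|u|$. Hence $|\E F(W_t)u|\le0.04|u|$, which proves the claim up to time $t_{i+1}$.

\emph{The gradient.} The argument above now gives $a(W_t)\le0.12$ on $[0,4]$, outside an event of probability $Cde^{-c\mu}$. Outside a further event of probability $e^{-404L}$, we have $\sup_{t\le4}|W_t|\le C\sqrt{dL}$.

The claim and \eqref{eq:fluct} also apply to the Gaussian points $(j/d)W_{t_i}$ for $0\le j\le d$. Consecutive points are within $C\sqrt L\le0.015\sqrt\mu$ of each other. The same induction shows that $a\le0.12$ on every segment $[0,W_{t_i}]$, outside an event of probability $Cd^2e^{-c\mu}$. Integrating \eqref{eq:ssc} along $[0,W_{t_i}]$ and $[W_{t_i},W_t]$ gives $\|A(W_t)-I\|_\fr\le C\epsilon\sqrt{dL}$ for all $t\le4$.

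Stop $W$ when this bound or the bound $a\le1/8$ first fails. Up to that time,
\[
\nabla f(W_t)-W_t=\int_0^t(A-I)\,\dd W+\frac12\int_0^t\Delta\nabla f\,\dd s .
\]
A continuous vector martingale that starts at $0$ and has total quadratic variation at most $v$ reaches norm $r$ with probability at most $Ce^{-cr^2/v}$, in any dimension \citep{ks}. So the right side has norm at most $C\epsilon L\sqrt d\le\sqrt\mu/100$, except with probability $e^{-404L}$. Since $\mu\ge CL$, the failure probabilities sum to at most $e^{-402L}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:regular}}

Fix $x\in\cK$ and a direction $v$ with components $\dot t,\dot z,\dot y$, and put $\dot u_j=\ip{v_j,\dot y}$. Primes on $Q$ and $B$ denote derivatives along $v$. Let $\sigma=1-Q/M\in(0,1]$ and $\beta=Q'/(M\sigma)$. Then
\begin{gather*}
B''=\frac{Q''}\sigma+M\beta^2,\qquad B'''=\frac{Q'''+3\beta Q''}\sigma+2M\beta^3,\\
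B''''=\frac{Q''''+4\beta Q'''+12\beta^2Q''}\sigma+\frac{3(Q'')^2}{M\sigma^2}+6M\beta^4 .
\end{gather*}
Also $p''(u)\asymp[u]^{-2}$, and $|p^{(k)}(u)|\le C[u]^{-k}$ for $k=3,4$.

\emph{The Hessian.} Let $r_j=(u_j+a_j)/[u_j]$. If $r_j>1$, the term $\omega(r_j)$ vanishes near $x$. If $r_j\le1$, then $[a_j]\le3[u_j]$, and the derivatives of $r_j$ of order $k$ in $(u_j,a_j)$ are $O([u_j]^{-k})$. If $r_j<1/2$, then $\omega(r_j)=-\log(u_j+a_j)+\log[u_j]$. For $2\le k\le4$, it follows that
\[
\D^k\omega(r_j)[v^k]=-\mathbf 1_{r_j<1/2}\,\D^k\log(u_j+a_j)[v^k]+O\Big(\Big(\frac{|\dot u_j|}{[u_j]}+\frac{|\dot t|}{[a_j]}\Big)^k\Big).
\]
Define the quadratic forms $H(v)=\D^2\psi[v,v]$ and
\[
E_j(v)=\frac{\dot u_j^2}{\sigma[u_j]^2}+\frac{\dot t^2}{[a_j]^2}+\mathbf 1_{r_j<1/2}\frac{(\dot u_j-\dot t)^2}{(u_j+a_j)^2}.
\]
Each $E_j$ has rank at most two. Since $\sum_j[a_j]^{-2}\le C$, the error terms for $k=2$ sum to at most $C(\dot t^2+B'')$. For small $c_1$ we obtain
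\begin{equation}\label{eq:H}
H(v)\ge\tfrac12(\dot t^2+|\dot z|^2+B''),\qquad\sum_jE_j\le CH,\qquad\beta^2\le2H/M .
\end{equation}
In particular, $\nabla^2\psi$ is positive definite and blows up at $\partial\cK$.

\emph{Higher derivatives.} The formulas above give decompositions $\D^3\psi[v^3]=\sum_{j=0}^NS_j(v)$ and $\D^4\psi[v^4]=\sum_{j=0}^NT_j(v)$ into homogeneous polynomials. For $j\ge1$, they satisfy
\begin{equation}\label{eq:decomp}
|S_j|\le CE_j^{3/2},\quad|T_j|\le C(E_j+\beta^2)^2,\quad|S_0|\le CH^{3/2}/\sqrt M,\quad|T_0|\le CH^2/M .
\end{equation}
Polarisation gives the corresponding bounds for the symmetric multilinear forms.

Choose coordinates in which $H(v)=|v|^2$. Write $E_j(v)=|U_jv|^2$ with $U_j\in\R^{2\times d}$, and stack the $U_j$ into a matrix $U$. By \eqref{eq:H}, $\|U\|_\op\le C$. The matrix $\sum_{j\ge1}S_j[v,\cdot,\cdot]$ has the form $U^\top(\bigoplus_jX_j)U$, with $2\times2$ blocks satisfying $\|X_j\|_\fr\le C|U_jv|$. Its Frobenius norm is thus at most $C|v|$.

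Next, $E_j+\beta^2$ has rank at most three and bounded norm, so $|\tr T_j[v,v,\cdot,\cdot]|\le C(E_j+\beta^2)(v)$. As $N\le M$, these bounds sum to at most $C|v|^2$. Adding $S_0$ and $T_0$, and using $d/M=640\Gamma$, gives
\begin{equation}\label{eq:tensors}
\|\D^3\psi[v]\|_\fr\le C\sqrt\Gamma\,|v|,\qquad|\tr\D^4\psi[v,v]|\le C\Gamma|v|^2 .
\end{equation}

\emph{Cases (a) and (c).} For $k=2,3$, scaling gives $|\D^kg[v^k]|\le Cc_2\alpha\rho^{2-k}H^{k/2}$. For small $c_2$,
\begin{equation}\label{eq:sandwich}
\tfrac12\nabla^2\psi\preceq\nabla^2(\psi+g)\preceq\tfrac32\nabla^2\psi .
\end{equation}
So $f$ is strictly convex. Near $0$, both $g$ and the terms $\omega(r_j)$ vanish. Hence $\nabla f(0)=0$, and $0$ is the minimiser.

Multiplying a metric by $\varkappa$ divides its self-concordance constants by $\sqrt\varkappa$. As $f/\mu=C_1\Gamma(\psi+g)$ and $\rho\ge1$, \eqref{eq:tensors} and \eqref{eq:sandwich} prove (a) for large $C_1$. In case (c) we also have $\|\D^3g[v]\|_\fr\le C\sqrt d\,\alpha|v|/\rho=C|v|$, which gives strong self-concordance.

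\emph{Case (b).} Here $G=\varkappa\nabla^2\psi$ with $\varkappa=C_1\Gamma/2$, and \eqref{eq:sandwich} is \eqref{eq:class} with $\lambda=3\mu$. For large $C_1$, \eqref{eq:tensors} gives the strong and lower trace conditions.

For the average condition, write $v=r\xi/\sqrt{\varkappa d}$ with $\xi\sim\cN(0,I)$ and $r\le1$. Except with probability $4r^2$, we have $\|v\|_x\le1/2$. Taylor's theorem then gives a point $x'\in[x,x+v]$ with
\begin{equation}\label{eq:asc}
\frac d{r^2}\big(\|v\|_{x+v}^2-\|v\|_x^2\big)=\frac r{\sqrt{\varkappa d}}\D^3\psi(x)[\xi^3]+\frac{r^2}{2\varkappa d}\D^4\psi(x')[\xi^4].
\end{equation}
A symmetric $3$-tensor $T$ satisfies $\E\,T[\xi^3]^2=6\|T\|_\fr^2+9\sum_i(\tr T[e_i])^2$. For $T=\D^3\psi(x)$, this is at most $C\Gamma d$ by \eqref{eq:tensors}.

The form $\sum_jE_j$ at $x'$ depends only on $\dot t,\dot u_1,\dots,\dot u_N$. By \eqref{eq:H} and \eqref{eq:dikin}, it is at most $C|\cdot|^2$. So its value at $\xi$ is at most $C|P\xi|^2$, where $P$ is an orthogonal projection of rank $N+1$ that does not depend on $x'$. By \eqref{eq:decomp},
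\[
|\D^4\psi(x')[\xi^4]|\le C\big(|P\xi|^4+|\xi|^4/M\big).
\]
The right side has mean at most $C(N^2+d^2/M)\le C\Gamma d$. Thus \eqref{eq:asc}, restricted to $\|v\|_x\le1/2$, has expected absolute value at most $Cr$. Markov's inequality gives the average condition with $r_\varepsilon=c\varepsilon^2$. \qed

\subsubsection{Proof of Lemma~\ref{lem:mass}}

Put $F=c_2\alpha\rho$ and $s=F/4$. Since $1\le N\le(c_3/c_2)F$, taking $c_3$ small makes $s\ge3$. Let
\[
Z_0=\int e^{-b(|z|^2/2+B(y))}\,\dd z\,\dd y .
\]
On $\{t\le5N\}$ we have $-g\le5NF$. As $\omega\ge0$ and $b\ge2\pi$,
\[
\int_{t\le5N}e^{-f}\le Z_0e^{5bNF}.
\]

To bound the total mass from below, restrict to $t\in[s-1,s]$ and $|z|^2\ge\rho^2/10$. The second condition has probability at least $1/2$ under $\cN(0,I/b)$. Since $s\le\rho$, on this region
\[
-g-t^2/2\ge Fs/2-s^2/2=3F^2/32 .
\]
Next consider the set $\mathcal A=\{y:B(y)\le2\rho^2,\ u_j\ge0\text{ for all }j\}$. By \eqref{eq:ibp}, Markov's inequality and the evenness of $B$ in each $u_j$, it has probability at least $2^{-N-1}$ under the density proportional to $e^{-bB}$.

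Translate $\mathcal A$ by $2s\sum_jv_j$. As $p'$ is bounded, this raises $Q$ by at most $CNs$. On $\mathcal A$ we have $Q\le B\le2\rho^2$, and $2\rho^2+CNs\le M/2$ for large $C_1$. So $B$ also rises by at most $CNs$. After the translation $u_j\ge2s$, which gives $u_j+a_j\ge u_j/2\ge[u_j]/3$. The translated points are therefore feasible, and each term $\omega$ is at most $C$. Altogether,
\[
\int e^{-f}\ge2^{-N-2}Z_0\exp\big(b(3F^2/32-CNF)\big).
\]
Dividing the two bounds and taking $c_3/c_2$ small gives $\Pi(t\le5N)\le e^{-bF^2/20}\le1/10$. \qed

\section{Conclusion}\label{sec:conclusion}

We have shown that sampling from the mode with local access to a self-concordant metric takes $\widetilde\Theta(1+\sqrt{d/\mu})$ rounds, when the relative condition number is bounded, $\mu$ is at least polylogarithmic and quasi-polynomially many queries are allowed. Self-concordance$_{++}$ does not change this rate when $\lambda=3\mu$. Strong self-concordance of the potential allows logarithmically many rounds once $\mu$ exceeds $\sqrt d$ by a logarithmic factor.

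The lower bound holds for all $\mu\ge1$, and we do not know whether it is tight for constant $\mu$. There, our concentration argument cannot exclude rare leaves that escape their Dikin ellipsoids. It is also open whether the optimal number of rounds can be reached with polynomial work for polylogarithmic $\mu$, or with a single query per round. For strongly self-concordant potentials with $1\ll\mu\ll\sqrt d$, our results leave a gap between $\sqrt d/\mu$ and $\sqrt{d/\mu}$. Finally, it would be interesting to know whether a polynomial lower bound holds from a warm start.

\end{document}
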